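\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Limits on Lifting in Koopman Set-Membership Control of Unstable Equilibria with Loose Residual Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives limits on the dictionaries that can be used when a controller must stabilize every bilinear Koopman model consistent with data and with a proportional residual bound, as in the sum-of-squares (SOS) design of Xie et al.
We assume that the state coefficient of this bound is overestimated by a factor $\kappa>1$.
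Let the modeling region be a ball around the origin on which the drift satisfies $x^\top f(x)\ge a\|x\|^2$ with $a>0$, and let the dictionary contain the state and satisfy $\|\Phi(x)\|\le L_\Phi\|x\|$.
For sampling time $\Delta$, the SOS condition then fails already at the origin unless the number of additional observables is below $2+\frac{4L_\Phi^2}{\kappa^2-1}\ln\frac{1}{1-e^{-2a\Delta}}$, whatever the data and the model accuracy.
For $\kappa\le1.1$ and small $\Delta$, a scalar example satisfies the condition at the origin with a constant fraction of this number.
Treating the consistent set exactly can remove the size limit, but only for small $\kappa$.
If $\kappa\ge1+2L_\Phi$, one additional observable suffices to prevent local exponential stabilization of the consistent models under arbitrary switching, by any controller.
If the residual has no linear term in the state, this threshold drops to $1+L_\Phi e^{-a\Delta}$, which is sharp as $L_\Phi\to1$.
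For equilibria that merely have an unstable eigenvalue, we bound the degree of the polynomial dictionaries for which the SOS condition can hold.
\end{abstract}

\section{Introduction}\label{sec:1}
Koopman-based control replaces a nonlinear plant by a linear or bilinear model of a vector of observables.
A finite dictionary leaves a residual, which can often be bounded in proportion to the lifted state and the input~\cite{safedmd}.
Such a bound can be passed to a robust design based on linear matrix inequalities (LMIs)~\cite{safedmd} or on sum-of-squares (SOS) programming~\cite{strasser}.
The usual response to an infeasible design is to collect more data or to change the dictionary, and the dependence of feasibility on the plant is raised as an open topic in~\cite{strasser}.

Set-membership methods do not commit to one model.
They look for a controller for all models that explain the data, typically through a matrix S-procedure~\cite{vanwaarde,bisoffi,xiempc}.
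Xie, Xiong, Berberich, Papachristodoulou and Allg\"ower~\cite{xie} apply this approach to bilinear Koopman models and obtain an SOS program whose feasibility guarantees exponential stability.
Less is known about when lifted designs can be feasible.
Stabilizability of the lifted model is commonly assumed~\cite{shang}.
Hanna et al.~\cite{hanna} show that a single-input homogeneous bilinear model has a quadratic control Lyapunov function only if a constant input stabilizes it.
Closest to our starting point, Abuduweili and Liu~\cite{abu} split the lifted space into the tangent space of the embedding and its orthogonal complement.
They show that a stable model cannot match an unstable plant to first order, and their design requires stable dynamics on the complement.
These results concern a single model.
To our knowledge, they give no bound on the size of the dictionary or on the precision with which the residual bound must be known.

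In this work, we obtain both bounds for the set-membership approach.
Let $\kappa>1$ be the factor by which the state coefficient of the residual bound is overestimated, and let $\Delta$ be the sampling time.
Suppose that the equilibrium repels all states in the modeling region and that $\|x\|\le\|\Phi(x)\|\le L_\Phi\|x\|$.
Then the program of~\cite{xie} admits only $2+O(L_\Phi^2\ln(1/\Delta)/(\kappa^2-1))$ observables besides the state as $\Delta\to0$ (Theorem~\ref{thm:size}).
The proof uses the program only at the origin of the lifted space, so neither a higher degree nor a regional version avoids the bound.
At any equilibrium with an unstable eigenvalue, the same method limits the degree of polynomial dictionaries (Theorem~\ref{thm:degree}).
In the repelling case, no better relaxation, common Lyapunov function or controller can accommodate even one additional observable once $\kappa\ge1+2L_\Phi$ (Theorem~\ref{thm:slack}).
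For a scalar plant and $L_\Phi$ close to one, we construct dictionaries that attain the order of the size bound when $\kappa\le1.1$, and dictionaries that attain the threshold for residuals without a linear term (Theorem~\ref{thm:sharp}).
These constructions satisfy the local conditions; we do not claim that they solve the global SOS program.

Section~\ref{sec:2} states the setting and the two local design conditions.
The limits are proved in Section~\ref{sec:3}.
Section~\ref{sec:4} contains the constructions and revisits the example of~\cite{xie}, and Section~\ref{sec:5} concludes.

\textbf{Notation:}
The Euclidean norm and its induced norm are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|p\|_H^2=p^\top Hp$.
We stack vectors as $[a;b]$ and write $\otimes$ for the Kronecker product, $p^*$ for the conjugate transpose, and $\mathbf e_1$ for the first unit vector.
A matrix is Schur if all its eigenvalues have modulus less than one.

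\section{Problem Setup}\label{sec:2}
The plant is
\begin{equation}\label{plant}
\dot x=f(x)+\sum_{j=1}^m g_j(x)u_j,\qquad x\in\R^n,
\end{equation}
with $\mathcal C^1$ vector fields and $f(0)=0$.
Let $\X\subset\R^n$ and $\U\subset\R^m$ be compact neighborhoods of the origin.
The state reached from $x$ after time $\Delta$ under the constant input $u$ is $F(x,u)$, which we assume to exist on $\X\times\U$.
A dictionary is a $\mathcal C^1$ map $\Phi=[x;\phi_{n+1};\ldots;\phi_N]$ with $\Phi(0)=0$.
Throughout, it has $q=N-n\ge1$ additional observables.
A bilinear model is a matrix $\Theta=[A\ B\ \tilde B]$ acting on $w(z,u)=[z;u;u\otimes z]$.
The design uses two constants $c_x,c_u>0$.

\begin{assumption}\label{as:res}
There are $\kappa\ge1$ and a model $\Theta_s=[A_s\ B_s\ \tilde B_s]$ whose residual $r(x,u)=\Phi(F(x,u))-\Theta_sw(\Phi(x),u)$ satisfies
\begin{equation}\label{res}
\|r(x,u)\|\le c\|\Phi(x)\|+c_u\|u\|,\qquad c=c_x/\kappa,
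\end{equation}
on $\X\times\U$.
We call $\kappa$ the slack.
We set $\beta=1$ if $\partial_xr(0,0)=0$ and $\beta=2$ otherwise.
\end{assumption}

For $\kappa=1$, this is the assumption of~\cite{xie}.
The case $\kappa>1$ arises when $c_x$ comes from an estimate that is not tight or includes a safety factor.
The designer need not know $\Theta_s$ or $\kappa$, and $c_u$ may be tight.

The data are finitely many samples $(x_i,u_i)\in\X\times\U$ with their successors.
Put $z_i=\Phi(x_i)$, $z_i^+=\Phi(F(x_i,u_i))$, $w_i=w(z_i,u_i)$ and $\bar r_i=c_x\|z_i\|+c_u\|u_i\|$.
The consistent set of~\cite{xie} is
\[
\Sigma=\{\Theta:\ \|z_i^+-\Theta w_i\|\le\bar r_i\ \text{for all } i\}.
\]

\begin{definition}\label{def:lmi}
The \emph{local LMI} is feasible if there are $H\succ0$, $K\in\R^{m\times N}$, $\tau_i\ge0$, $g>0$ and $\lambda>1$ such that
\begin{equation}\label{lmi}
\begin{aligned}
&\lambda\|\theta_1+v_x+K^\top(\theta_2+v_u)\|_H^2\\
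&\quad\le\|p\|_H^2+g\Big(\frac{\|v_x\|^2}{2c_x^2}+\frac{\|v_u\|^2}{2c_u^2}-\|p\|^2\Big)\\
&\qquad+\sum_i\tau_i\big[(p^\top z_i^+-\theta^\top w_i)^2-\bar r_i^2\|p\|^2\big]
\end{aligned}
\end{equation}
for all $p,v_x\in\R^N$, $v_u\in\R^m$ and $\theta=[\theta_1;\theta_2;\theta_3]\in\R^{N+m+mN}$.
\end{definition}

This is the SOS condition of~\cite[Theorem~1]{xie} evaluated at $z=0$.
In the notation of that paper, divide the matrix by $d(0)$, put $K=L(0)H^{-1}/d(0)$, and take the Schur complement with respect to the last two block rows.
The result is~\eqref{lmi} with $\lambda H$ replaced by $(H^{-1}-\rho^{-1}I)^{-1}$, where $\rho>\|H\|$.
This matrix exceeds $H$ and tends to $H$ as $\rho\to\infty$, so the two forms are equivalent.
Hence the local LMI is necessary for the SOS program, for every degree and denominator.
It remains necessary if the program is imposed only near $z=0$.

The second condition involves no relaxation.

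\begin{definition}\label{def:stab}
The set $\Sigma$ is \emph{locally stabilizable} if there are a causal controller, $M>0$ and $\varrho\in(0,1)$ such that
\begin{equation}\label{decay}
\|z_t\|+\|u_t\|\le M\varrho^t\|z_0\|
\end{equation}
along every trajectory of $z_{t+1}=\Theta_tw(z_t,u_t)+r_t$ with $z_0$ in a fixed neighborhood of $0\in\R^N$, $\Theta_t\in\Sigma$, and $\|r_t\|\le c_x\|z_t\|+c_u\|u_t\|$.
\end{definition}

This property follows whenever a feedback with $u=O(\|z\|)$ has a Lyapunov function, with quadratic bounds and quadratic decrease, that is common to all consistent models and residuals.
The certificate of~\cite{xie} is of this kind.

A \emph{past} of $x=x^0$ is a sequence $x^{-1},x^{-2},\ldots\in\X$ with $F(x^{-k},0)=x^{-k+1}$.

\begin{assumption}\label{as:past}
There are numbers $\mu_k>0$ such that every sampled state has a past with $\|\Phi(x_i^{-k})\|\le\mu_k\|z_i\|$ for all $k\ge1$.
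\end{assumption}

\begin{remark}\label{rem:past}
Let $\X$ be a ball centered at the origin on which $x^\top f(x)\ge a\|x\|^2$ with $a>0$ and $\|\Phi(x)\|\le L_\Phi\|x\|$.
The backward flow stays in $\X$ and $\|x^{-k}\|\le e^{-ak\Delta}\|x\|$.
Since $\|x\|\le\|\Phi(x)\|$, Assumption~\ref{as:past} holds for all data with
\begin{equation}\label{mu}
\mu_k=L_\Phi e^{-ak\Delta},\qquad \sum_{k\ge1}\frac{\mu_k^2}{k}=L_\Phi^2\ln\frac1{1-e^{-2a\Delta}}.
\end{equation}
For $n=1$ and arbitrarily scaled monomials, $\|\Phi(x)\|/|x|$ is nondecreasing in $|x|$, so the factor $L_\Phi$ can be dropped.
\end{remark}

\section{Limits of Koopman Set-Membership Design}\label{sec:3}
Section~\ref{sec:3a} isolates a part of the lifted state that the input cannot be relied on to move.
Section~\ref{sec:3b} uses it to bound the dictionary under the local LMI, and Section~\ref{sec:3c} treats arbitrary controllers.

\subsection{Transverse dynamics}\label{sec:3a}
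The Jacobian $J=D\Phi(0)$ has rank $n$.
Let the columns of $V\in\R^{N\times q}$ be an orthonormal basis of the orthogonal complement of its range, and put
\[
\Pi=I-VV^\top,\quad y(x)=V^\top\Phi(x),\quad Z=V^\top A_sV,
\]
and $y_i=y(x_i)$.
The same splitting is used in~\cite{abu}.

\begin{lemma}\label{lem:trans}
Under Assumption~\ref{as:res}, $\|V^\top A_s\Pi\|\le(\beta-1)c$, $\|V^\top B_s\|\le c_u$, and
\begin{equation}\label{step}
\|y(F(x,0))-Zy(x)\|\le\beta c\|\Phi(x)\|,\qquad x\in\X.
\end{equation}
If $Z$ is Schur and $x$ has a past, then
\begin{equation}\label{series}
y(x)=\sum_{k\ge1}Z^{k-1}e_k,\qquad\|e_k\|\le\beta c\|\Phi(x^{-k})\|.
\end{equation}
\end{lemma}
\begin{proof}
At the origin, $\partial_xr=J\partial_xF-A_sJ$ and $\partial_ur=J\partial_uF-B_s$.
By~\eqref{res}, $\|\partial_xr\,\xi\|\le c\|J\xi\|$ for all $\xi$ and $\|\partial_ur\|\le c_u$.
Multiplying by $V^\top$ and using $V^\top J=0$ gives the first two bounds.
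Then~\eqref{step} follows from
\[
y(F(x,0))-Zy(x)=V^\top A_s\Pi\Phi(x)+V^\top r(x,0).
\]
Iterating~\eqref{step} along the past gives~\eqref{series}, because $Z^ky(x^{-k})\to0$ by compactness of $\X$.
\end{proof}

Thus, if $Z$ is stable, the transverse data $y_i$ consist entirely of accumulated residuals.
A more accurate model shrinks these data along with the residual, so it need not make $Z$ easier to identify.

\subsection{Dictionary size under the local LMI}\label{sec:3b}
We first convert the local LMI into a bound on a Hankel operator.

\begin{lemma}\label{lem:hankel}
Let Assumption~\ref{as:res} hold and let the local LMI be feasible.
Then $Z$ is Schur, $Y=\sum_i\tau_iy_iy_i^\top\succ0$, and the solution can be scaled so that $\sum_i\tau_i\|z_i\|^2=1$.
If $\kappa>1$, then with this scaling there is a matrix $0\preceq S\preceq I$ with $\tr S\ge q-1$ such that
\begin{equation}\label{hankel}
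\Gamma=\big[C^\top Z^{j+k}\big]_{j,k\ge0},\qquad C=Y^{-1/2}S^{1/2},
\end{equation}
has norm at most $1/\gamma$ on $\ell_2$, where $\gamma=c\sqrt{\kappa^2-1}$.
\end{lemma}
\begin{proof}
For $p,h\in\R^q$, evaluate~\eqref{lmi} at $Vp$ and
\begin{gather*}
\theta=\Theta_s^\top Vp+[Vh;0;0],\\
v_x=-\Pi A_s^\top Vp,\qquad v_u=-B_s^\top Vp.
\end{gather*}
The term with $g$ is nonpositive by Lemma~\ref{lem:trans}, and the gain $K$ drops out.
With $G=V^\top HV\succ0$ and $\hat r_i=V^\top r(x_i,u_i)$, we obtain
\begin{multline}\label{diss0}
\lambda\|Z^\top p+h\|_G^2-\|p\|_G^2\\
\le\sum_i\tau_i\big[(p^\top\hat r_i-h^\top y_i)^2-\bar r_i^2\|p\|^2\big].
\end{multline}
For $h=0$ the right side is nonpositive, so $Z$ is Schur.
Taking $p=0$ gives $Y\succ0$.
The scaling is possible because~\eqref{lmi} is homogeneous in $(H,g,\tau)$.

Now let $\kappa>1$ and define
\[
R=Y^{-1/2}\sum_i\tau_iy_i\hat r_i^\top,\qquad E=\sum_i\tau_i\hat r_i\hat r_i^\top-R^\top R.
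\]
Here $E\succeq0$, as it is a Schur complement of a Gram matrix.
Completing the square gives
\[
\sum_i\tau_i(p^\top\hat r_i-h^\top y_i)^2=\|Rp-Y^{1/2}h\|^2+p^\top Ep.
\]
By~\eqref{res}, $\bar r_i^2\ge\|\hat r_i\|^2+\gamma^2\|z_i\|^2$, and therefore $\sum_i\tau_i\bar r_i^2\ge\tr E+\|R\|_F^2+\gamma^2$.
The right side of~\eqref{diss0} is thus at most
\[
\|Rp-Y^{1/2}h\|^2-(\|R\|_F^2+\gamma^2)\|p\|^2.
\]
Let $\hat R=R/\|R\|_F$, with $\hat R=0$ if $R=0$, and put $S=I-\hat R\hat R^\top$.
Then $0\preceq S\preceq I$ and $\tr S\ge q-1$.
The matrix $[\hat R\ \ {-S^{1/2}}]$ has orthonormal rows, so $\|Rp-S^{1/2}v\|^2\le\|R\|_F^2\|p\|^2+\|v\|^2$.
Choosing $h=Cv$ yields
\begin{equation}\label{diss}
\|Z^\top p+Cv\|_G^2-\|p\|_G^2\le\|v\|^2-\gamma^2\|p\|^2
\end{equation}
for all $p,v\in\R^q$.

Given $v_0,\ldots,v_T$, start the recursion $p^+=Z^\top p+Cv$ at zero and apply the inputs $v_T,\ldots,v_0,0,0,\ldots$
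Its states include the vectors $\sum_k(Z^\top)^{j+k}Cv_k$, $j\ge0$, which are the blocks of $\Gamma^\top v$.
Summing~\eqref{diss} along this trajectory gives $\gamma^2\|\Gamma^\top v\|^2\le\sum_k\|v_k\|^2$.
\end{proof}

The next proof rests on the classical fact that the Hankel operator of a system of order $q$ has rank at most $q$, see, e.g.,~\cite{glover}.

\begin{theorem}\label{thm:size}
Let Assumptions~\ref{as:res} and~\ref{as:past} hold with $\kappa>1$.
If the local LMI is feasible, then
\begin{equation}\label{size}
N-n<2+\frac{\beta^2}{\kappa^2-1}\sum_{k\ge1}\frac{\mu_k^2}{k}.
\end{equation}
\end{theorem}
\begin{proof}
The operator $\Gamma$ factors through $\R^q$, so its squared Hilbert--Schmidt norm is at most $q\|\Gamma\|^2$.
The block $C^\top Z^{k-1}$ occurs $k$ times in $\Gamma$.
Lemma~\ref{lem:hankel} therefore gives
\begin{equation}\label{hs}
\sum_{k\ge1}k\|C^\top Z^{k-1}\|_F^2\le q/\gamma^2.
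\end{equation}
By~\eqref{series}, $y_i=\sum_kZ^{k-1}e_{i,k}$ with $\|e_{i,k}\|\le\beta c\mu_k\|z_i\|$.
Put $W_k=\sum_i\tau_iY^{-1/2}y_ie_{i,k}^\top$.
The $q$ coordinates of $i\mapsto Y^{-1/2}y_i$ are orthonormal for the weights $\tau_i$.
Bessel's inequality gives
\[
\|W_k\|_F^2\le\sum_i\tau_i\|e_{i,k}\|^2\le\beta^2c^2\mu_k^2.
\]
Using $S^{1/2}\succeq S$, the Cauchy--Schwarz inequality and~\eqref{hs},
\begin{align*}
q-1&\le\tr S^{1/2}=\sum_i\tau_i\,y_i^\top Y^{-1/2}C^\top y_i\\
&=\sum_{k\ge1}\tr\big(W_k^\top C^\top Z^{k-1}\big)
\le\beta c\Big(\sum_{k\ge1}\frac{\mu_k^2}{k}\Big)^{1/2}\frac{\sqrt q}{\gamma}.
\end{align*}
Square this inequality and use $(q-1)^2/q>q-2$.
\end{proof}

\begin{remark}
The bound does not involve the number of samples, the input vector fields or the absolute accuracy $c$.
With~\eqref{mu}, it grows only logarithmically in the sampling rate.
For example, let $n=1$, $f(x)=x$, $\X=[-1,1]$, $\Delta=0.01$ and $\kappa=2$.
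Then at most seven monomials can be added to the state, however they are scaled.
\end{remark}

At a saddle, most states have no past in $\X$.
One unstable trajectory is still enough to limit polynomial dictionaries, and Assumption~\ref{as:past} is not needed.

\begin{theorem}\label{thm:degree}
Let $Df(0)$ have an eigenvalue with positive real part, and let $\X_0\subseteq\X$ be a neighborhood of the origin.
There is a constant $M_0$, depending only on $f$, $\Delta$, $\X$ and $\X_0$, with the following property.
Let Assumption~\ref{as:res} hold with $\kappa>1$, let $\|\Phi(x)\|\le L_\Phi\|x\|$ on $\X_0$, and let the span of the dictionary contain all monomials of degrees $1,\ldots,D$.
If the local LMI is feasible, then
\[
D\le M_0\Big(1+\frac{L_\Phi^2}{\kappa^2-1}\Big).
\]
\end{theorem}
\begin{proof}
The constants $\delta,M_1,M_2,M_3>0$ below depend only on $f$, $\Delta$, $\X$ and $\X_0$.
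By the unstable manifold theorem~\cite[Ch.~IX]{hartman}, $\dot\xi=f(\xi)$ has a nonzero solution on $(-\infty,0]$ that lies in $\X_0$ and tends to zero exponentially as $t\to-\infty$.
Each point $x$ of this solution has a past in $\X_0$ with $\sum_k\|x^{-k}\|^2\le M_1$.
By~\eqref{series} and the first block row of~\eqref{hankel},
\begin{equation}\label{point}
\|C^\top y(x)\|^2\le\frac{4M_1L_\Phi^2}{\kappa^2-1}.
\end{equation}
Fix a linear function $\ell$ with $|\ell|\le1$ on $\X$ whose values along the solution cover an interval $[\delta,2\delta]$.

Let $t_j$ be the zeros of the Chebyshev polynomial $\mathsf T_{D-1}$ and let $P_j$ be their Lagrange polynomials, which have degree $D-2$.
Discrete orthogonality gives Fej\'er's bound
\[
\sum_jP_j^2=\frac{1}{D-1}\Big(1+2\sum_{k=1}^{D-2}\mathsf T_k^2\Big)\le2\quad\text{on }[-1,1].
\]
The function $\ell(x)^2P_j(\ell(x))$ lies in the span of the dictionary and has zero derivative at the origin.
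Its coefficient vector is therefore orthogonal to the range of $J$, so the function equals $h_j^\top y(x)$ for some $h_j\in\R^q$.
On $\X$ we have $\sum_j(h_j^\top y(x))^2\le2\|\ell\|^2\|\Phi(x)\|^2$, and hence $\sum_jh_j^\top Yh_j\le2\|\ell\|^2$.

We may assume $D\ge2M_2$, where $M_2$ is so large that at least $D/M_2$ zeros then lie in $[\delta,2\delta]$.
Two of them, labeled $t_1$ and $t_2$, satisfy $h_1^\top Yh_1+h_2^\top Yh_2\le M_3/D$.
Since $\tr(I-S)\le1$, at most one eigenvalue of $S$ is below $1/2$.
Choose $h=a_1h_1+a_2h_2$ with $a_1^2+a_2^2=1$ such that $Y^{1/2}h$ is orthogonal to the corresponding eigenvector, if there is one.
Then $h=Cv$ with $\|v\|^2\le2h^\top Yh\le2M_3/D$.
After relabeling, $a_1^2\ge1/2$.
At a point $x$ of the solution with $\ell(x)=t_1$,
\[
\frac{\delta^4}{2}\le(h^\top y(x))^2\le\frac{2M_3}{D}\|C^\top y(x)\|^2.
\]
Combining this with~\eqref{point} proves the claim.
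\end{proof}

For unscaled monomials and $\X_0\subseteq\{\|x\|\le1/2\}$, one can take $L_\Phi^2=4/3$ for every $D$.
The same value works if the nonlinear monomials are scaled down.

\subsection{Slack under arbitrary controllers}\label{sec:3c}
We now drop the S-procedure.
Call $\Xi\in\R^{q\times q}$ \emph{admissible} if $\|\Xi y_i\|\le(c_x-c)\|z_i\|$ for all $i$.
In that case $\Theta_s+[V\Xi V^\top\ 0\ 0]\in\Sigma$ by~\eqref{res}.
By Lemma~\ref{lem:trans}, the linear residual
\[
r^0(z,u)=-VV^\top(A_s\Pi z+B_su)
\]
has norm at most $c\|z\|+c_u\|u\|$.
With this model and residual, $y=V^\top z$ evolves as
\begin{equation}\label{hidden}
y^+=(Z+\Xi)y+V^\top\tilde B_s(u\otimes z).
\end{equation}

\begin{lemma}\label{lem:mode}
Let Assumption~\ref{as:res} hold.
If $\Xi$ is admissible and $Z+\Xi$ is not Schur, then no controller achieves~\eqref{decay} near the origin for this fixed model and the residual $r^0$.
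\end{lemma}
\begin{proof}
Let $p^*(Z+\Xi)=\zeta p^*$ with $p\ne0$ and $|\zeta|\ge1$.
From~\eqref{hidden} and~\eqref{decay},
\[
p^*V^\top z_0=-\sum_{t\ge0}\zeta^{-t-1}p^*V^\top\tilde B_s(u_t\otimes z_t)=O(\|z_0\|^2).
\]
This is impossible, since the left side is a nonzero linear function of $z_0$.
\end{proof}

For part~(i) below, we switch between consistent models so that they reproduce a worst-case residual history.
The argument uses the minimal disturbance-invariant set~\cite{kolmanovsky} and is related to necessity proofs for $\ell_1$ small-gain conditions~\cite{dahleh}.

\begin{theorem}\label{thm:slack}
Let $N>n$, let Assumptions~\ref{as:res} and~\ref{as:past} hold, and put $\bar\mu=\sup_k\mu_k$.
\begin{itemize}
\item[(i)] If $\kappa\ge1+\beta\bar\mu$, then $\Sigma$ is not locally stabilizable.
\item[(ii)] If $\kappa\ge1+3\beta\bar\mu$, then there is a single model in $\Sigma$ for which, with the residual $r^0$, no controller achieves~\eqref{decay} near the origin.
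\end{itemize}
\end{theorem}
\begin{proof}
If $Z$ is not Schur, Lemma~\ref{lem:mode} with $\Xi=0$ proves both parts.
Assume from now on that $Z$ is Schur.

(i) The set $\mathcal R=\{\sum_{k\ge0}Z^ke_k:\|e_k\|\le1\}$ is compact, convex and symmetric.
It contains the unit ball $\mathbb B$ and satisfies $\mathcal R=Z\mathcal R+\mathbb B$.
By~\eqref{series} and $\beta c\bar\mu\le c_x-c$, we have $y_i\in(c_x-c)\|z_i\|\mathcal R$.

Every $y^+\in\partial\mathcal R$ can be written as $Zy+e$ with $y\in\partial\mathcal R$ and $e\in\mathbb B$.
To see this, take any such representation with $y\in\mathcal R$.
If $Z$ is invertible, then $y$ is not interior, because $y^+$ would then be interior.
Otherwise, move $y$ along $\ker Z$ until it reaches the boundary.
Now choose a supporting vector $h$ with $h^\top y=1$ and $|h^\top y'|\le1$ for all $y'\in\mathcal R$.
Then $\Xi=eh^\top$ is admissible and $(Z+\Xi)y=y^+$.
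Repeating this step backwards gives, for every $T$, points $\bar y_0,\ldots,\bar y_T\in\partial\mathcal R$ and admissible matrices $\Xi_t$ with $\bar y_{t+1}=(Z+\Xi_t)\bar y_t$.

Suppose that a controller achieves~\eqref{decay}.
Start at $z_0=sV\bar y_0$, and apply the models given by $\Xi_t$ together with the residuals
\[
r_t=r^0(z_t,u_t)-VV^\top\tilde B_s(u_t\otimes z_t).
\]
These residuals are allowed as long as $\|\tilde B_s\|\|u_t\|\le c_x-c$.
Since $c_x>c$ and $\mathcal R$ is bounded, \eqref{decay} ensures this inductively for a small $s>0$ that does not depend on $T$.
Then $V^\top z_T=s\bar y_T$, so
\[
s\le\|z_T\|\le M\varrho^Ts\max_{y\in\mathcal R}\|y\|,
\]
which is false for large $T$.

(ii) Let $p^*Z=\zeta p^*$ with $p\neq0$, where $p$ is real if $\zeta$ is real.
Scale $p$ so that $\max_{e\in\mathbb B}|p^*e|=p^*e_0=1$ for some $e_0\in\mathbb B$.
By~\eqref{series}, $|p^*y_i|\le\beta c\bar\mu\|z_i\|/(1-|\zeta|)$.
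Hence the real matrix defined by $\Xi y=e_0\operatorname{Re}(\omega p^*y)$ is admissible for every $\omega\in\mathbb C$ with $|\omega|\le3(1-|\zeta|)$.

If $\zeta$ is real, choose $\omega=\pm1-\zeta$ with $|\omega|=1-|\zeta|$.
Then $Z+\Xi$ has the eigenvalue $\pm1$.

If $\zeta$ is not real, then $y\mapsto p^*y$ maps $\R^q$ onto $\mathbb C$.
It intertwines $Z+\Xi$ with the real-linear map $\xi\mapsto\zeta\xi+\operatorname{Re}(\omega\xi)$, whose determinant is $|\zeta|^2+\operatorname{Re}(\bar\zeta\omega)$.
For $|\zeta|\ge1/2$, the choice $\omega=\zeta(|\zeta|^{-2}-1)$ makes the determinant one.
For $|\zeta|<1/2$, the choice $\omega=1-\zeta$ makes $1/(1-\zeta)$ a fixed point.
In both cases $|\omega|\le3(1-|\zeta|)$ and $Z+\Xi$ is not Schur.
Lemma~\ref{lem:mode} completes the proof.
\end{proof}

\begin{remark}
If every sampled state has a past along which $\|\Phi\|$ is nondecreasing in time, we can take $\mu_k=1$.
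Then $\kappa\ge3$ excludes local stabilizability, and $\kappa\ge2$ suffices when $\beta=1$.
For $\kappa\ge7$, part~(ii) also excludes adaptive controllers and model-dependent Lyapunov functions.
\end{remark}

\begin{remark}
These limits come from requiring stability of all consistent models at all small lifted states.
They do not apply to a robust design for one chosen model.
Consider $\dot x=x+u$ with $\nu=e^\Delta$ and $\Phi=[x;\varepsilon\psi(x)]$, where $\psi$ is any $\mathcal C^1$ map with $\psi(0)=0$.
The model $A=\diag(\nu,0)$, $B=[\nu-1;0]$, $\tilde B=0$ has a residual of size $O(\varepsilon)(|x|+|u|)$.
The feedback $u=-\nu x/(\nu-1)$ gives $z^+=r$, which is robustly stable if $c_x+c_u\nu/(\nu-1)<1$.
This design tolerates any $N$ and, as $\varepsilon\to0$, any slack.
\end{remark}

\section{Examples}\label{sec:4}

\subsection{Dictionaries that attain the limits}
Consider the plant
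\begin{equation}\label{scalar}
\dot x=x+u,\qquad\X=\U=[-1,1],
\end{equation}
for which $F(x,u)=\nu x+(\nu-1)u$ with $\nu=e^\Delta$.
Remark~\ref{rem:past} applies with $a=1$.

\begin{theorem}\label{thm:sharp}
Let $L_\Phi>1$.
In each of the following cases, the plant~\eqref{scalar} has a smooth dictionary with $\|\Phi(x)\|\le L_\Phi|x|$ on $\X$, constants $c_x,c_u$ and finite data such that Assumption~\ref{as:res} holds with slack $\kappa$ and $\beta=1$, and such that the stated conclusion holds.
\begin{itemize}
\item[(i)] If $1<\kappa\le1.1$ and $\Delta$ is small enough, depending on $\kappa$, the local LMI is feasible and
\[
N-1\ge\frac{\ln(1/\Delta)}{40(\kappa^2-1)}.
\]
\item[(ii)] If $\Delta>0$ and $N\ge2$ are arbitrary and $1\le\kappa<1+e^{-\Delta}$, then $\Sigma$ is locally stabilizable by linear feedback with a common quadratic Lyapunov function.
\end{itemize}
\end{theorem}
\begin{proof}
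\emph{Common construction.}
Take a matrix $Z\in\R^{q\times q}$ and finitely many finitely supported sequences $(s_{i,k})_{k\ge0}$ in the unit ball of $\R^q$; they are specified below.
Choose distinct points $x_i\in(\nu^{-3},\nu^{-2}]$.
The points $\nu^{-k}x_i$ are distinct and form a discrete subset of $(0,\infty)$.
Disjoint bump functions therefore give a smooth $\sigma:\R\to\R^q$, compactly supported in $(0,\infty)$, with $\|\sigma\|\le1$ and $\sigma(\nu^{-k}x_i)=s_{i,k}$.
The locally finite sum
\[
\psi(x)=\sum_{k\ge1}Z^{k-1}\nu^{-k}x\,\sigma(\nu^{-k}x)
\]
is smooth, vanishes near zero, and satisfies $\psi(\nu x)=Z\psi(x)+x\sigma(x)$.

For $\varepsilon>0$, put $\Phi=[x;\varepsilon\psi]$, $A_s=\diag(\nu,Z)$, $B_s=[\nu-1;0]$ and $\tilde B_s=0$.
The residual vanishes near the origin, so $\beta=1$.
It satisfies $\|r(x,u)\|\le\varepsilon|x|+\varepsilon M_\psi|u|$ on $\X\times\U$, with $M_\psi>0$ independent of $\varepsilon$.
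Set $c_x=\kappa\varepsilon$ and $c_u=\kappa\varepsilon M_\psi$.
We choose $\varepsilon$ last, and small enough that $\|\Phi(x)\|\le L_\Phi|x|$ on $\X$.

The samples are $(x_i,0)$, $(0,u_0)$ and $(x_i,u_0)$.
Here $u_0\in(0,1]$ is so small that $r(0,u_0)=0$ and all successors lie in $\X$.
At the sample $(x_i,0)$,
\begin{equation}\label{sample}
z_i=x_i[1;\varepsilon\eta_i],\qquad r(x_i,0)=\varepsilon x_i[0;s_{i,0}],
\end{equation}
where $\eta_i=\sum_{k\ge1}Z^{k-1}\nu^{-k}s_{i,k}$.
The gain is $K=[-\nu/(\nu-1)\ \ 0]$, so that $A_s+B_sK=\diag(0,Z)$.

\emph{Part (i), Step 1: a bank of resonators.}
In this step $\kappa$ is fixed and $\Delta\to0$.
Put
\[
Q=\Big\lfloor\frac{0.21}{\kappa^2-1}\Big\rfloor\ge1,\quad n_s=\Big\lfloor\frac{\ln(1/\Delta)}{2\ln64}\Big\rfloor,\quad q=2Qn_s.
\]
Since $2Q\ge0.21/(\kappa^2-1)$ and $0.21/(2\ln64)>1/40$, the number $q$ is as large as claimed for small $\Delta$.
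For $j=1,\ldots,n_s$, let $T_j=64^j\lceil\Delta^{-1/4}\rceil$.
The integer windows $I_j=\{k:T_j/16<k\le4T_j\}$ are disjoint.
Moreover, $q^2/T_1\to0$ and $\chi:=\nu^{-4T_{n_s}}\to1$.

The $q$ roots of $\omega^q=-1$ are nonreal and at least $4/q$ apart.
Split them into $n_s$ groups of $Q$ conjugate pairs, and write $T_\omega=T_j$ and $I_\omega=I_j$ for $\omega$ in group $j$.
Define
\[
A_0=\diag\big((1-1/T_\omega)\,\omega\big)_\omega,\qquad b_0=(1/T_\omega)_\omega.
\]
For $|\zeta|=1$, all entries of $(\zeta I-A_0)^{-1}b_0$ have modulus at most one.
At most one root is at distance less than $2/q$ from $\zeta$, and the entries of the other roots have modulus at most $q/T_1$.
Hence, uniformly on the unit circle,
\begin{equation}\label{gain}
\|(\zeta I-A_0)^{-1}b_0\|^2\le1+o(1).
\end{equation}

Independently for each group $j$, draw a root $\omega$ of the group and a phase $\varphi\in\{\pm1,\pm\mathrm i\}$, uniformly and independently.
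Put $t_k=\chi\operatorname{Re}(\varphi\bar\omega^{k-1})$ for $k\in I_j$, and $t_k=0$ outside the windows.
Then $|t_k|\le\nu^{-k}$.
Let
\[
\xi=\sum_{k\ge1}t_kA_0^{k-1}b_0,\qquad v_\omega=\sum_{k\in I_\omega}\bar\omega^{k-1}A_0^{k-1}b_0.
\]
Group $j$ contributes $\frac\chi2(\varphi v_\omega+\bar\varphi v_{\bar\omega})$ to $\xi$.
Both $\varphi$ and $\varphi^2$ have mean zero, so $\xi$ has mean zero and covariance
\[
Y_0=\frac{\chi^2}{4Q}\sum_\omega v_\omega v_\omega^*.
\]
The $\omega$-entry of $v_\omega$ is $(1-1/T_\omega)^{T_\omega/16}-(1-1/T_\omega)^{4T_\omega}$, which tends uniformly to $e^{-1/16}-e^{-4}>0.92$.
Each other entry is a geometric sum of modulus at most $2q/T_1$.
For small $\Delta$ it follows that $Y_0\succeq(0.2116/Q)I$.
Together with $\kappa^2-1\le0.21/Q$ and~\eqref{gain}, this gives
\begin{equation}\label{margin}
(\kappa^2-1)\max_{|\zeta|=1}\|Y_0^{-1/2}(\zeta I-A_0)^{-1}b_0\|^2<1.
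\end{equation}
Fix such a $\Delta$.
A unitary change of basis within each conjugate pair makes $A_0$ and $b_0$ real, and with them $\xi$ and $Y_0$.

\emph{Step 2: one dominant residual direction.}
Complete $b_0$ to a real basis $b_0,b_2,\ldots,b_q$.
For $\delta>0$, put $P=[b_0\ \delta b_2\ \cdots\ \delta b_q]$ and
\[
Z=P^{-1}A_0P,\quad \bar Y=P^{-1}Y_0P^{-\top},\quad\Omega=\kappa^2I-\mathbf e_1\mathbf e_1^\top.
\]
The matrix $\bar Y^{-1/2}(\zeta I-Z)^{-1}\Omega^{1/2}$ has the same norm as $Y_0^{-1/2}(\zeta I-A_0)^{-1}P\Omega^{1/2}$.
As $\delta\to0$, $P\Omega^{1/2}$ tends to $[\sqrt{\kappa^2-1}\,b_0\ \ 0]$.
By~\eqref{margin}, we can fix $\delta$ so that this norm is below one on the unit circle.

We use the strict bounded real lemma~\cite{gahinet}: if $\mathcal A$ is Schur and $\|\mathcal C(\zeta I-\mathcal A)^{-1}\mathcal B\|<1$ on the unit circle, then some $G\succ0$ satisfies $\|\mathcal Ap+\mathcal Bv\|_G^2-\|p\|_G^2<\|v\|^2-\|\mathcal Cp\|^2$ for all $(p,v)\ne0$.
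With $(\mathcal A,\mathcal B,\mathcal C)=(Z^\top,\bar Y^{-1/2},\Omega^{1/2})$, it gives
\begin{equation}\label{brl}
\|Z^\top\bar p+h\|_G^2<\|\bar p\|_G^2-\bar p^\top\Omega\bar p+h^\top\bar Yh
\end{equation}
for all $(\bar p,h)\ne0$.

\emph{Step 3: the multipliers.}
Let $i$ index the outcomes of the draw in Step~1 together with an independent uniform sign, and let $\pi_i$ be their probabilities.
For outcome $i$, put $s_{i,0}=\pm\mathbf e_1$ according to the sign, and $s_{i,k}=\nu^kt_k\mathbf e_1$ for $k\ge1$.
Then $\eta_i=P^{-1}\xi$ has mean zero and covariance $\bar Y$, and it is independent of $s_{i,0}$.
Use the multiplier $\pi_i/(\varepsilon x_i)^2$ for the sample $(x_i,0)$, the multiplier $1/(\varepsilon u_0^2)$ for $(0,u_0)$, and zero for the others.
Take $g=\varepsilon$ and $H=\diag(2\kappa^2,G)$.

In~\eqref{lmi}, write $p=[p_0;\bar p]$ and $\theta=\Theta_s^\top p+[\vartheta_1;h;\vartheta_2;\vartheta_3]$, with scalars $p_0,\vartheta_1,\vartheta_2$.
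The variable $\vartheta_3$ does not occur, because $u\otimes z=0$ at every sample with a nonzero multiplier.
By~\eqref{sample}, the weighted squares in~\eqref{lmi} add up to
\[
(\mathbf e_1^\top\bar p)^2+h^\top\bar Yh+\vartheta_1^2/\varepsilon^2+\vartheta_2^2/\varepsilon,
\]
and $\sum_i\tau_i\bar r_i^2=\kappa^2+O(\varepsilon)$.
With $\varsigma=[\vartheta_1;\vartheta_2;v_x;v_u]$, the right side of~\eqref{lmi} is therefore at least
\begin{multline*}
\kappa^2p_0^2+\|\bar p\|_G^2-\bar p^\top\Omega\bar p+h^\top\bar Yh\\
-M'\varepsilon\|p\|^2+\|\varsigma\|^2/(M'\varepsilon)
\end{multline*}
for $\varepsilon\le1$, with $M'$ independent of $\varepsilon$.
The vector on the left of~\eqref{lmi} is $[0;Z^\top\bar p+h]$ plus a linear function of $\varsigma$ that does not depend on $\varepsilon$.
Take $\lambda=1$ and subtract the left side from the lower bound.
Without the two terms containing $\varepsilon$, the difference is a fixed quadratic form, which is positive definite on the subspace $\varsigma=0$ by~\eqref{brl}.
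With these terms, it is therefore positive definite in $(p,h,\varsigma)$ for small $\varepsilon$.
Hence~\eqref{lmi} also holds for some $\lambda>1$.

\emph{Part (ii).}
Take $Z=0$ and $\delta\in(0,1)$ with $\nu(\kappa/(1-\delta)-1)<1$.
Let $\mathcal N=-\mathcal N$ be a finite set of unit vectors whose convex hull contains the ball of radius $1-\delta$.
For each $(e,e')\in\mathcal N^2$, use the sequence $(e',e,0,0,\ldots)$.
Write a consistent model as $\Theta_s+[E_1\ E_2\ E_3\ E_4]$.
Its blocks act on $x$, $y$, $u$ and $u\otimes z$, where $z=[x;y]$.
By~\eqref{sample},
\[
\big\|E_1/\varepsilon+E_2e/\nu-[0;e']\big\|\le\kappa':=\kappa\sqrt{1+\varepsilon^2}.
\]
Comparing $(e,e')$ with $(-e,-e')$ gives $\|E_1\|\le\kappa'\varepsilon$ and $\|E_2e/\nu-[0;e']\|\le\kappa'$.
By convexity, the latter holds for all $e,e'$ of norm at most $1-\delta$.
Thus the first row $E_{12}$ of $E_2$ is bounded independently of $\varepsilon\le1$.
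Its remaining rows $E_{22}$ satisfy
\[
\|E_{22}\|\le\nu\big(\kappa'/(1-\delta)-1\big)\le\varrho_0
\]
for some $\varrho_0<1$ and all small $\varepsilon$.
The sample $(0,u_0)$ gives $\|E_3\|\le c_u$.
For each $\varepsilon$, the samples $(x_i,u_0)$ bound $E_4$, because the $z_i$ span $\R^N$.

Under $u=Kz$, uniformly over consistent models and allowed residuals,
\[
z^+=[E_{12}y;E_{22}y]+O(\varepsilon\|z\|)+E_4(u\otimes z).
\]
For a small $\vartheta>0$ independent of $\varepsilon$, the first term is a uniform strict contraction in the norm $(\vartheta^2x^2+\|y\|^2)^{1/2}$.
The full map remains one if we choose first $\varepsilon$ and then the neighborhood of $z=0$ small enough.
\end{proof}

\begin{remark}
Part~(i) shows that~\eqref{size} has the right order in both $\Delta$ and $\kappa-1$.
For $\beta=1$, Theorem~\ref{thm:slack}(i) excludes $\kappa\ge1+L_\Phi e^{-\Delta}$, so part~(ii) shows that this threshold is sharp as $L_\Phi\to1$.
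Part~(ii) also locates the source of the size limit.
For $1<\kappa<1+e^{-\Delta}$ and large $N$, its consistent set is locally stabilizable, whereas Theorem~\ref{thm:size} shows that no data make the local LMI feasible.
\end{remark}

\subsection{The example of Xie et al.}
The example in~\cite{xie} is $\dot x=x+(1+\sin x)u$ with $\Phi=[x;\sin x]$, $\X=[-\pi/2,\pi/2]$, $\Delta=0.01$ and $c_x=1.7\times10^{-4}$.
Here $y(x)=(x-\sin x)/\sqrt2$, and $Z$ is a scalar.
Suppose that Assumption~\ref{as:res} holds, possibly with $\kappa=1$.
Evaluating~\eqref{step} at $x=1$, where $\|\Phi(1)\|\le\sqrt2$, gives
\[
(Z-1)(1-\sin1)\ge0.01(1-\cos1)-4c_x>0.0038.
\]
Since $1-\sin1<0.16$, we get $Z>1.02$.
By Lemma~\ref{lem:hankel}, the local LMI is infeasible for all data and every $c_u$.
By Lemma~\ref{lem:mode}, $\Sigma$ is not locally stabilizable.

Consequently, the residual bound and the SOS condition of~\cite[Theorem~1]{xie} cannot both hold exactly in this example.
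This does not contradict the reported simulations, since a controller can stabilize the plant without stabilizing the lifted models.
We have not repeated that computation.

\section{Conclusion}\label{sec:5}
At a repelling equilibrium, with $L_\Phi$ and the slack $\kappa>1$ fixed, the set-membership SOS design admits only logarithmically many observables in the sampling rate.
Its local condition attains this order for $\kappa\le1.1$.
An exact treatment of the consistent set can allow arbitrarily large dictionaries, but only below an explicit slack.
It remains open whether the factor $\beta=2$ and the dependence on large $L_\Phi$ are necessary, and whether the logarithmic order is attained for $\kappa>1.1$.
Designs that select one model, or that impose the Lyapunov inequality only at the states $z=\Phi(x)$, are outside the scope of these limits.

\end{document}
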